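# Sharp Consistency Conditions for Information Fusion via Importance Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Particle geometric-average fusion (PGAF) approximates a weighted geometric mean of densities from the weighted particles of several agents. Saucan, Elvira, Varshney, and Win proved that eight PGAF methods converge in probability, assuming bounded importance weights, almost everywhere continuous densities, and method-specific tail conditions. This article determines what consistency actually requires. The six methods that draw new particles are consistent for arbitrary densities and weights whenever the bandwidth satisfies $h_N\to0$ and $Nh_N^d\to\infty$. The two based on regularized proposals need a mild kernel condition, and they converge almost surely. The agents may be dependent and may run Harris ergodic Markov chains, and the bandwidth may depend on the data. For independent importance samplers, deterministic bandwidths, and standard kernels, we show that the other four sampling methods can fail to converge almost surely, and that the two recycling methods can fail even in probability. In that setting, an agent can be recycled with all exactly sampling partners and all admissible bandwidths if and only if its weight function belongs to $L^1+L^\infty$. Finally, we give a recycling rule that converges almost surely for arbitrary densities and weights, under a mild kernel condition, without knowledge of the proposals.**

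***Index Terms*—Information fusion, multiple importance sampling, kernel density estimate, universal consistency, almost sure convergence.**

## I. Introduction

The weighted geometric average is a standard rule for merging probability densities whose mutual dependence is unknown. It extends covariance intersection [2] beyond Gaussian models; see [3] for a survey. When the densities are available only through particles, the rule has to be approximated. Existing approaches include fitting Gaussian mixtures [4], combining particle approximations directly [5], and sampling schemes that avoid a separate proposal [6]. Products of densities without fractional exponents are treated by regression in [7].

The closest work is that of Saucan, Elvira, Varshney, and Win [1]. They form a kernel estimate of the geometric average and apply multiple importance sampling (IS) to it, obtaining eight PGAF methods. Their main result [1, Thm. VI.3] is convergence in probability for bounded continuous test functions. It concerns independent and identically distributed (i.i.d.) local particles, almost everywhere (a.e.) continuous densities, and bounded local weights. Six of the eight methods need further tail conditions. We know of no stronger guarantee for these methods.

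More is known about the estimation of a single density. Devroye [8] showed that the kernel estimate from i.i.d. data is $L^1$-consistent for every density exactly when $h_N\to0$ and $Nh_N^d\to\infty$. Data-dependent bandwidths are covered in [9]. Under additional assumptions, $L^1$ consistency is known for survey weights [10], particle filters [11], and geometrically mixing systems [12]. These results do not settle the fusion problem. A PGAF weight divides a kernel estimate by a proposal density that may be arbitrarily small, and a recycled particle also contributes to the estimate that determines its own weight.

This article makes four contributions.

1. *Removal of the density assumptions.* The six sampling methods need no continuity, moment, or tail condition on the densities. For i.i.d. particles from independent agents, the two remaining bandwidth conditions are also necessary for the $Z$-normalized estimator, provided that unsmoothed proposals are positive a.e.
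2. *Almost sure convergence.* For standard kernels, exactly two of the eight methods converge almost surely (a.s.) for all densities when the fusion step is rerun independently for each sample size.
3. *A sharp condition for recycling.* The assumptions of [1] force the weight functions into $L^1\cap L^\infty$. For standard kernels, the condition that guarantees consistency for all admissible bandwidths is membership in $L^1+L^\infty$.
4. *A recycling rule without weight conditions.* A bounded reweighting of the local particles converges a.s. for all densities, under a mild regularity condition on the kernel.

Several ideas are borrowed. Lemmas 1 and 2 adapt the partition argument of [8], [9]. Blocking without a mixing rate is in the spirit of [13], weight truncation comes from [14], and leave-one-out kernel estimates are classical; see, e.g., [15]. The new recycling rule applies the balance heuristic [16], [17] to estimated densities. The bound (8) extends one in [1] to unbounded weights.

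Sections II–V fix the notation, model, objective, and methods. Section VI states the results, and Section VII discusses implementation and an example. The Appendix contains the proofs.

## II. Notation

Lebesgue measure on $\mathbb R^d$ is $\lambda$. Integrals with no measure indicated, and the spaces $L^1$ and $L^\infty$, refer to $\lambda$. The maximum norm on $\mathbb R^d$ is $\|\cdot\|$. For a measure $\nu$, we write $\nu(\varphi)=\int\varphi\,d\nu$. All functions and sets are Borel, densities take finite values, and $0/0=0$. We put $u_+=\max(u,0)$ and $u\wedge v=\min(u,v)$. A *kernel* is a probability density $K$, and $K_h(x)=h^{-d}K(x/h)$. For $w\ge0$, let
$$\|w\|_*=\sup_{\lambda(B)\le1}\int_B w .$$

## III. System Model

There are $M\ge2$ agents. Agent $m$ has a target distribution $P_m$ with density $p_m$ and a proposal $Q_m$ with density $q_m$. We assume that $p_m=0$ wherever $q_m=0$, and we set $w_m=p_m/q_m$. For each $N$, the agent transmits particles $x_m^{(n)}$ with nonnegative weights $w_m^{(n)}$, which may depend on $N$. They define
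$$\hat P_m^N=\frac1N\sum_{n=1}^N w_m^{(n)}\delta_{x_m^{(n)}},\qquad s_m^N=\hat P_m^N(\mathbb R^d).$$
Let $\mathcal L$ be the $\sigma$-field generated by all local particles and weights. The bandwidths $h_N>0$ are $\mathcal L$-measurable. The agents may be arbitrarily dependent.

The setting of [1] will be called the *IS model*. In this model, agent $m$ uses the first $N$ terms of an i.i.d. sequence with density $q_m$, the weights are $w_m^{(n)}=w_m(x_m^{(n)})$, the agents are independent, and $h_N$ is deterministic.

## IV. Objective Statement

Fix $c_m\in(0,1)$ with $\sum_m c_m=1$, and put
$$g=\prod_m p_m^{c_m},\qquad G(B)=\int_B g,\qquad Z=G(1).$$
We assume $Z>0$. The fused distribution is $F_{\rm G}=G/Z$.

Each method returns a weighted point measure $G^N$. We call the method *weakly consistent* if $G^N(\varphi)\to G(\varphi)$ in probability for every bounded Borel $\varphi$. We call it *strongly consistent* if, for every such $\varphi$, the convergence holds a.s. The $Z$-normalized estimator $G^N(\varphi)/Z$ and the self-normalized estimator $G^N(\varphi)/G^N(1)$ then both converge to $F_{\rm G}(\varphi)$ in the same mode. The objective is to find when these properties hold.

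## V. Particle GAF Elements and Methods

### A. Target and Proposals

All methods use
$$\hat p_m=\hat P_m^N*K_{h_N},\qquad f^N=\prod_m\hat p_m^{\,c_m}.$$
The proposals $\mathsf q_1,\dots,\mathsf q_M$ of the fusion center come from one of the three families of [1]:

- `P1`: $\mathsf q_m=q_m$.
- `P2`: $\mathsf q_m=q_m*K_{h_N}$.
- `P3`: $\mathsf q_m(y)\propto\sum_n\big[w_m^{(n)}K_{h_N}(y-x_m^{(n)})\big]^{c_m}$.

If all weights of some agent vanish, then $f^N=0$ and we set $G^N=0$.

### B. Sampling and Weighting

Fix $r_m>0$ with $\sum_m r_m=1$. The weighting scheme `W1` uses the denominators $\psi_m=\mathsf q_m$, and `W2` uses $\psi_m=\sum_\ell r_\ell\mathsf q_\ell$.

- `S1` (*sampling*). Given $\mathcal L$, draw $N$ i.i.d. pairs $(i_n,y_n)$, where $i_n=m$ with probability $r_m$ and $y_n$ has density $\mathsf q_{i_n}$. Set
$$G^N=\frac1N\sum_n W_n\delta_{y_n},\qquad W_n=\frac{f^N(y_n)}{\psi_{i_n}(y_n)}.$$
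- `S2` (*recycling*, with `P1` only). Choose deterministic sets $J_m^N\subset\{1,\dots,N\}$ with $\#J_m^N/N\to r_m$. Set
$$G^N=\frac1N\sum_m\sum_{j\in J_m^N}\frac{f^N}{\psi_m}(x_m^{(j)})\,\delta_{x_m^{(j)}}.$$

These combinations give the eight methods of [1].

### C. Balanced Recycling

We add a ninth method, which keeps all $MN$ local particles:
$$G^N=\frac1N\sum_{m,n}c_m w_m^{(n)}\rho^N(x_m^{(n)})\,\delta_{x_m^{(n)}},\qquad \rho^N=\frac{f^N}{\sum_\ell c_\ell\hat p_\ell}.\tag{1}$$
The arithmetic–geometric mean (AM–GM) inequality gives $0\le\rho^N\le1$. The rule draws no new particles and does not use the densities $q_m$.

## VI. Convergence Results

Each result below uses only the assumptions that it names.

- **B.1** For every $m$ and $\epsilon>0$, there are $C,\alpha>0$ and events $\mathcal E_N$, which a.s. occur for all large $N$, such that for all $N$ and all sets $B$,
$$\mathbb P\big(\{|\hat P_m^N(B)-P_m(B)|>\epsilon\}\cap\mathcal E_N\big)\le Ce^{-\alpha N}.$$
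- **B.2** $h_N\to0$ and $Nh_N^d\to\infty$ a.s. Such bandwidths are called *admissible*.
- **B.3** $K$ is bounded, and $\int K^{c_m}<\infty$ for all $m$.
- **B.4** $K$ is a.e. continuous, and $\int\sup_{\|v\|<1}K(z+v)\,dz<\infty$.
- **B.5** $K$ is bounded, tends to zero at infinity, and is continuous and positive at the origin.

By a *standard kernel* we mean one that satisfies B.3–B.5 and has $\int K^{1-c_m}<\infty$ for all $m$. The Gaussian, box, and Epanechnikov kernels are standard. Assumption B.1 concerns only the mechanism that generates the particles.

**Proposition VI.1 (Admissible particle systems).** Suppose that the particles of agent $m$ are the first $N$ states of an aperiodic positive Harris recurrent Markov chain with invariant law $Q_m$ and any initial law, and that $w_m^{(n)}=w_m(x_m^{(n)})$. Then B.1 holds for that agent. In particular, B.1 always holds in the IS model. □

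*Remark 1:* B.1 also covers auxiliary particle filters at a fixed time and for fixed observations. Suppose that the transition kernel has a density, that the likelihoods are positive and bounded, and that the importance weights and adjustment multipliers are bounded. By [18, Thm. 5], the self-normalized filter estimate of $P_m(B)$ then errs by $\epsilon$ or more with probability at most $Ce^{-\alpha N\epsilon^2}$, with constants independent of $B$, $N$, and $\epsilon$. □

**Theorem VI.2 (Universal consistency of the sampling methods).** Assume B.1 and B.2.

(a) For any kernel, `P1S1W1`, `P1S1W2`, `P2S1W1`, and `P2S1W2` are weakly consistent.

(b) Under B.3, `P3S1W1` and `P3S1W2` are strongly consistent.

(c) For any kernel, the methods in (a) become strongly consistent when $W_n$ is replaced by $W_n\wedge\sqrt N$.

Parts (b) and (c) hold for any joint law, across different $N$, of the draws at the fusion center. □

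*Remark 2:* For these six methods, Theorem VI.2 removes assumptions A.1(a), A.1(d), A.2(c), A.3(a), and A.3(b) of [1], as well as the tail conditions [1, (13), (15)]. Part (a) also removes A.1(c). Assumption B.3 is the conjunction of A.1(c) and A.4, which [1] already requires for `P3`. □

**Theorem VI.3 (Necessity of the bandwidth conditions).** Consider any `S1` method in the IS model. For `P3`, assume B.3. For `P1`, assume that every $q_m$ is positive a.e. If $G^N(\varphi)\to G(\varphi)$ in probability for all bounded continuous $\varphi$, then B.2 holds. □

Thus consistency in a single problem of this kind implies consistency in all of them.

**Theorem VI.4 (Failure of almost sure convergence).** Consider the IS model under B.5, with any admissible bandwidth sequence. Let the draws at the fusion center for different $N$ be independent given $\mathcal L$. There are densities $p,q$ such that, with $p_m=p$ and $q_m=q$ for all $m$, each method in Theorem VI.2(a) satisfies
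$$\limsup_N G^N(1)=\infty,\qquad \liminf_N\frac{G^N(\varphi)}{G^N(1)}=0\qquad\text{a.s.}$$
for every bounded $\varphi\ge0$ with compact support. □

**Theorem VI.5 (Sharp condition for recycling).** Consider `P1S2W1` and `P1S2W2` in the IS model.

(a) Assume B.2. Suppose that, for each $m$, either $w_m\in L^1$, or $\|w_m\|_*<\infty$ and $\int K^{1-c_m}<\infty$. Then $\mathbb E|G^N(\varphi)-G(\varphi)|\to0$ for every bounded $\varphi$.

(b) Assume B.5, and let $(p_1,q_1)$ be any pair with $\|w_1\|_*=\infty$. There are an admissible bandwidth sequence and a density $p$ with the following property. If $p_m=q_m=p$ for $m\ge2$, then for some set $B_0$ with $G(B_0)>0$, both methods satisfy, along a subsequence,
$$G^N(1)\to\infty,\qquad \frac{G^N(B_0)}{G^N(1)}\to0\qquad\text{in probability.}\tag{2}$$

(c) Assume B.5. For every admissible bandwidth sequence, there are $p_1,q_1,p$ for which the conclusion of (b) holds. □

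*Remark 3:* Finiteness of $\|w\|_*$ is equivalent to $w\in L^1+L^\infty$. The result in [1] assumes that $w_m$ and $p_m/q_m^2$ are bounded, together with the condition [1, (13)]. Boundedness of $p_m/q_m^2$ already gives $w_m\in L^1$, so part (a) contains that result. For standard kernels, bounded weights alone suffice.

Parts (a) and (b) characterize the agents that can be recycled with every exactly sampling partner and every admissible bandwidth. They do not assert failure for each individual partner and bandwidth when $\|w_1\|_*=\infty$. □

**Theorem VI.6 (Universal consistency of balanced recycling).** Under B.1, B.2, and B.4, rule (1) is strongly consistent. If the agents are as in Proposition VI.1, then $G^N(\varphi)\to G(\varphi)$ a.s. also for every $\varphi$ that is integrable under each $P_m$. □

Table I collects the conclusions.

**TABLE I.** Consistency for *all* densities in the IS model, for a standard kernel, any fixed admissible bandwidth sequence, and independent reruns of the fusion step.

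| Methods | In probability | Almost surely |
|---|---|---|
| `P3S1W1`, `P3S1W2` | yes | yes |
| `P1S1W1`, `P1S1W2`, `P2S1W1`, `P2S1W2` | yes | no (yes after truncation) |
| `P1S2W1`, `P1S2W2` | no | no |
| Balanced recycling (1) | yes | yes |

## VII. Implementation and an Example

### A. Implementation Aspects

Dividing $\hat P_m^N$ by its total mass preserves B.1, because $s_m^N\to1$ a.s. Theorems VI.2 and VI.6 therefore apply when weights are known only up to a constant, once each agent normalizes them to have average one. A direct implementation of (1) uses $M^2N^2$ kernel evaluations, compared with about $MN^2$ for `S2`.

Finite weight moments do not make `S2` safe. For $p_1=\mathcal N(0,1)$ and $q_1=\mathcal N(1,1)$, all moments of the weights are finite, yet $\|w_1\|_*=\infty$.

### B. A Gaussian Example

Recycling can fail in a very regular problem. Consider the IS model with $d=1$, $M=2$, $c_1=c_2=1/2$, the Gaussian kernel, and $h_N=N^{-1/5}$. Let $p_1=p_2=q_2=\mathcal N(0,1)$ and $q_1=\mathcal N(0,\sigma^2)$, with $\sigma^2<1/10$. Below, $o(1)$ denotes terms that vanish in probability.

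The largest recycled particle $x$ of agent 1 satisfies $x^2=(2\sigma^2+o(1))\log N$. Hence $q_1(x)=N^{-1+o(1)}$ and $p_1(x)=N^{-\sigma^2+o(1)}$. The contribution of this particle to its own estimate gives
$$\hat p_1(x)\ge\frac{K(0)w_1(x)}{Nh_N}=N^{1/5-\sigma^2+o(1)}.$$
Given $x$, the mean of $\hat p_2(x)$ is the $\mathcal N(0,1+h_N^2)$ density at $x$, which is $N^{-\sigma^2+o(1)}$. The variance is at most $K(0)/(Nh_N)$ times the mean. Chebyshev's inequality gives $\hat p_2(x)=N^{-\sigma^2+o(1)}$. Therefore `P1S2W1` satisfies
$$G^N(1)\ge\frac{f^N(x)}{Nq_1(x)}\ge N^{1/10-\sigma^2+o(1)}\to\infty,$$
although $Z=1$. All six sampling methods and rule (1) are consistent in this example.

## VIII. Conclusion

The sampling versions of PGAF are consistent without regularity or tail conditions on the densities. For standard kernels, the eight methods of [1] fall into the three classes of Table I. Recycling fails when a particle with a large weight inflates the kernel estimate at its own location. Rule (1) prevents this by bounding the reweighting factor. Convergence rates require further assumptions and are not considered here.

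## Appendix: Proofs of Theorems

We write $h=h_N$ and $\beta=Nh^d$ when $N$ is clear. Bounded test functions are scaled so that $|\varphi|\le1$.

*Proof of Proposition VI.1:* Omit the index $m$, and let $\Pi$ be the transition kernel. We use two facts about aperiodic positive Harris chains [19, Thms. 13.3.3 and 17.1.7]. First, $b_k(x)=\sup_B|\Pi^k(x,B)-Q(B)|\to0$ for every $x$. Second, the strong law holds for every $Q$-integrable function, from any initial law.

Fix $\epsilon\in(0,1)$. Choose $T\ge1$ with $Q((w-T)_+)\le\epsilon$, and then $k$ with $TQ(b_k)\le\epsilon$. Let $\mathcal E_N$ be the event that
$$\frac{kT}{N}\le\epsilon,\qquad\frac1N\sum_{n\le N}(w(x^{(n)})-T)_+\le2\epsilon,\qquad\frac TN\sum_{n\le N}b_k(x^{(n)})\le2\epsilon .$$
By the strong law, $\mathcal E_N$ a.s. occurs for all large $N$.

Given $B$, put $u=(w\wedge T)1_B$ and $\xi_n=u(x^{(n)})-\Pi^ku(x^{(n-k)})$ for $k<n\le N$. Since $|\Pi^ku-Q(u)|\le Tb_k$, on $\mathcal E_N$ we have
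$$|\hat P^N(B)-P(B)|\le6\epsilon+\Big|\frac1N\sum_n\xi_n\Big|.$$
Along each residue class modulo $k$, the $\xi_n$ form at most $N/k$ martingale differences bounded by $T$. By Azuma's inequality and a union bound, the last term exceeds $\epsilon$ with probability at most $2k\exp(-\epsilon^2N/(2kT^2))$. This proves B.1. An i.i.d. sequence is the case $\Pi(x,\cdot)=Q$. ⊠

Let $\mathcal C_j$, $j\in\mathbb Z$, be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $2^{-j}$. Set
$$D_m^N(j)=\sum_{A\in\mathcal C_j}|\hat P_m^N(A)-P_m(A)|.$$
This quantity is nondecreasing in $j$.

**Lemma 1.** Assume B.1. For each bounded $\varphi$, $\hat P_m^N(\varphi)\to P_m(\varphi)$ a.s. Moreover, a.s., $D_m^N(j_N)\to0$ simultaneously for all integer sequences with $N2^{-dj_N}\to\infty$.

*Proof:* The first claim follows from the Borel–Cantelli lemma for indicators, and then by uniform approximation with simple functions.

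For the second, fix $\epsilon>0$ and an integer $R$ such that $S=[-R,R)^d$ has $P_m(S^c)\le\epsilon$. Take $\alpha$ from B.1. Let $i_N$ be the largest integer with $(2R)^d2^{di_N}\log2\le\alpha N/2$. For large $N$, $S$ is a union of cubes of $\mathcal C_{i_N}$, and these cubes have at most $e^{\alpha N/2}$ unions.

By B.1 and the Borel–Cantelli lemma, a.s. for large $N$, the bound $|\hat P_m^N(B)-P_m(B)|\le\epsilon$ holds for all these unions and for $B=S^c$. The cubes in $S$ then contribute at most $2\epsilon$ to $D_m^N(i_N)$, and the others at most $3\epsilon$.

Since $N2^{-di_N}$ is bounded, every sequence in the statement eventually satisfies $j_N\le i_N$. Monotonicity gives $\limsup D_m^N(j_N)\le5\epsilon$. Let $\epsilon\to0$ along a sequence. ⊠

**Lemma 2.** Assume B.1, and suppose that $Nh_N^d\to\infty$ a.s. Then $\|\hat p_m-p_m*K_{h_N}\|_1\to0$ a.s. Under B.2, also $\|\hat p_m-p_m\|_1\to0$ and $\|f^N-g\|_1\to0$ a.s.

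*Proof:* Let $\omega(t)=\sup_{\|z\|\le t}\|K(\cdot-z)-K\|_1$, which tends to zero with $t$. Let $\nu,\nu'$ be finite measures, and suppose that $2^{-j}\le th$. Moving the mass of each cube to a corner of that cube gives
$$\|\nu*K_h-\nu'*K_h\|_1\le\sum_{A\in\mathcal C_j}|\nu(A)-\nu'(A)|+(\nu(1)+\nu'(1))\,\omega(t).\tag{3}$$
Choose $t_N$ and $j_N$ by
$$t_N=(Nh_N^d)^{-1/(2d)},\qquad t_Nh_N/2<2^{-j_N}\le t_Nh_N.\tag{4}$$
Then $t_N\to0$ and $N2^{-dj_N}\to\infty$. The first claim follows from (3) and Lemma 1. The second follows because $p_m*K_h\to p_m$ in $L^1$ as $h\to0$.

Finally, let $u_m,v_m\ge0$ be integrable functions on any measure space. Telescoping, the inequality $|u^c-v^c|\le|u-v|^c$, and Hölder's inequality yield
$$\Big\|\prod_mu_m^{c_m}-\prod_mv_m^{c_m}\Big\|_1\le\sum_m\|u_m-v_m\|_1^{c_m}\prod_{\ell<m}\|u_\ell\|_1^{c_\ell}\prod_{\ell>m}\|v_\ell\|_1^{c_\ell}.\tag{5}$$
This proves the last claim. ⊠

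*Proof of Theorem VI.2:* Work conditionally on $\mathcal L$. Put
$$\underline q=\min_m\mathsf q_m,\qquad\theta_m=\frac{r_m\mathsf q_m}{\psi_m},\qquad\Delta_N(T)=\int(f^N-T\underline q)_+ .$$
For both weighting schemes, $\psi_m\ge\underline q$ and $\sum_m\theta_m\le1$. The latter is an equality where $\underline q>0$. Consequently $\mathbb E[W_1\mid\mathcal L]\le\|f^N\|_1$, and
$$\mathbb E[\varphi(y_1)(W_1\wedge T)\mid\mathcal L]=\int\varphi f_T,\qquad f_T=\sum_m\theta_m\,(f^N\wedge T\psi_m).$$
Since $f^N\wedge T\underline q\le f_T\le f^N$, we obtain
$$\|f^N-f_T\|_1\le\Delta_N(T),\qquad\mathbb E[(W_1-T)_+\mid\mathcal L]\le\Delta_N(T).\tag{6}$$

We also use the following case of Bernstein's inequality. If $\xi_n$ are i.i.d., $|\xi_n|\le b$, and $\mathbb E|\xi_n|\le2$, then for $0<\epsilon\le1$,
$$\mathbb P\Big(\Big|\frac1N\sum_n\xi_n-\mathbb E\xi_1\Big|>\epsilon\Big)\le2e^{-N\epsilon^2/(6b)}.\tag{7}$$
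Almost surely, $s_m^N\le2$ for all $m$ and all large $N$. For such $N$, Hölder's inequality gives $\|f^N\|_1\le2$.

- *Part (a).* Split each weight at $T$. By (6) and the variance bound for the truncated part,
$$\mathbb E\big[|G^N(\varphi)-G(\varphi)|\,\big|\,\mathcal L\big]\le\frac T{\sqrt N}+2\Delta_N(T)+\|f^N-g\|_1.$$
For `P1` and `P2`, $\|\mathsf q_m-q_m\|_1\to0$ a.s. Lemma 2 therefore gives
$$\limsup_N\Delta_N(T)\le\int\big(g-T\min_mq_m\big)_+\quad\text{a.s.}$$
Every $q_m$ is positive where $g>0$, so the right side tends to zero as $T\to\infty$. The conditional mean error thus vanishes a.s. Bounded convergence, applied to conditional probabilities, gives convergence in probability.

- *Part (b).* Let $c=c_m$. The normalizing constant of the `P3` proposal is $h^{d(1-c)}\big(\int K^c\big)\sum_n(w_m^{(n)})^c$, and $\sum_n(w_m^{(n)})^c\le N(s_m^N)^c$. Subadditivity of $u\mapsto u^c$ gives
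$$\hat p_m^{\,c}\le(Nh^d)^{1-c}(s_m^N)^c\Big(\int K^c\Big)\mathsf q_m .$$
For $\ell\ne m$, use $\hat p_\ell\le s_\ell^Nh^{-d}\sup K$. On multiplying these bounds, the powers of $h$ cancel. With $c_*=\min_mc_m$, whenever all $s_m^N\le2$ we get
$$f^N\le CN^{1-c_*}\underline q,\tag{8}$$
where $C$ depends only on $K$ and $(c_m)$. Hence $W_n\le CN^{1-c_*}$. By (6), the conditional mean of $G^N(\varphi)$ is $\int\varphi f^N$. By (7),
$$\mathbb P\Big(\Big|G^N(\varphi)-\int\varphi f^N\Big|>\epsilon\,\Big|\,\mathcal L\Big)\le2e^{-\epsilon^2N^{c_*}/(6C)}.$$
This bound is summable. The conditional Borel–Cantelli lemma and Lemma 2 complete the proof.

- *Part (c).* By (6), the conditional mean of the truncated estimator is within $\Delta_N(\sqrt N)$ of $\int\varphi f^N$. For each fixed $T$, we eventually have $\Delta_N(\sqrt N)\le\Delta_N(T)$, so $\Delta_N(\sqrt N)\to0$ a.s. Apply (7) with $b=\sqrt N$ and conclude as in (b). ⊠

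*Proof of Theorem VI.3:* If B.2 fails, one of three cases occurs along a subsequence. We use throughout that $\mathbb EG^N(\varphi)\le\int\varphi\,\mathbb Ef^N$ for $\varphi\ge0$.

- *Case $h_N\to\infty$.* Let $\varphi\ge0$ be continuous and compactly supported, with $G(\varphi)>0$. The AM–GM inequality gives $\mathbb Ef^N\le\sum_mc_m\,p_m*K_{h_N}$. For compact $S$, we have $\sup_x\int_SK_{h_N}(y-x)\,dy\to0$. Hence $\mathbb EG^N(\varphi)\to0$, which contradicts consistency.

- *Case $h_N\to h\in(0,\infty)$.* Here $K_{h_N}\to K_h$ in $L^1$. Lemma 2 and (5) give $f^N\to g_h=\prod_m(p_m*K_h)^{c_m}$ in $L^1$, a.s. The limiting proposals are $q_m$ for `P1` and $q_m*K_h$ for `P2`. In both cases they are positive a.e. on $\{g_h>0\}$. The bound (8) holds for any bandwidth. The proof of Theorem VI.2 therefore gives $G^N(\varphi)\to\int\varphi g_h$ in probability, and so $g=g_h$ a.e.

  Hölder's inequality gives $g_h\ge g*K_h$. Since $g$ and $g*K_h$ have equal integrals, $g=g*K_h$. The Fourier transform of a probability density differs from one away from the origin. Thus the transform of $g$ vanishes away from the origin, and by continuity $Z=0$. This is a contradiction.

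- *Case $h_N\to0$ and $Nh_N^d\to\beta_0<\infty$.* Choose a ball $S$ centered at the origin with $\tau=\int_{S^c}K<1$. Pass to a further subsequence along which, a.e.,
$$p_m*K_{h_N}\to p_m\ \text{ for all }m,\qquad p_1*(K1_{S^c})_{h_N}\to\tau p_1 .$$
Let $A$ be the event that agent 1 has no particle in $y-h_NS$. For a.e. $y$, Lebesgue's differentiation theorem gives
$$\mathbb P(A)\to\pi=e^{-\beta_0\lambda(S)q_1(y)}>0,\qquad\mathbb E[\hat p_1(y)1_A]\to\pi\tau p_1(y).$$
Put $c=c_1$, and apply Hölder's inequality on $A$ and $A^c$ separately. This gives $\limsup\mathbb E\hat p_1(y)^c\le\gamma(y)p_1(y)^c$, where
$$\gamma=\pi^{1-c}(\pi\tau)^c+(1-\pi)^{1-c}(1-\pi\tau)^c<1 .$$
The strict inequality follows from AM–GM, because $\pi\tau\ne\pi$. Independence of the agents and Jensen's inequality yield $\limsup\mathbb Ef^N\le\gamma g$ a.e.

  The majorants $\sum_mc_m\,p_m*K_{h_N}$ of $\mathbb Ef^N$ converge a.e. and in $L^1$. Fatou's lemma, applied to the differences, gives $\limsup\mathbb EG^N(1)\le\int\gamma g<Z$. Convergence of $G^N(1)$ to $Z$ in probability would give $\liminf\mathbb EG^N(1)\ge Z$, a contradiction. ⊠

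*Proof of Theorem VI.4:* Choose $a,\kappa>0$ such that $K(z)\ge\kappa$ for $\|z\|\le a$.

*Construction.* Take integers $N_k$, $k\ge1$, with $N_1\ge4$ and $N_{k+1}\ge4N_k$. A further growth requirement is imposed below. By B.2, we may assume that $(2N_k)^{-1/d}\le h_N\le1$ for $N_k\le N<2N_k$. The pigeonhole principle provides $\ell_k>0$ and a set $\mathcal I_k$ of integers in $[N_k,2N_k)$ with
$$\ell_k\le h_N<2\ell_k\quad(N\in\mathcal I_k),\qquad\#\mathcal I_k\ge\frac{N_k}{2+\log_2(2N_k)}.$$

Let $A_0$ be a unit cube, and let $A_k$ be a cube of side $a\ell_k$ for $k\ge1$. Place these cubes successively and disjointly, with $A_k$ at distance at least $k$ from the origin. Since $K$ vanishes at infinity, we can also arrange that
$$K_{h_N}(y-x)\le\frac{k}{N_k\ell_k^d}\qquad\Big(y\in A_k,\ x\in\bigcup_{j<k}A_j,\ N\in\mathcal I_k\Big).$$
Let $p$ and $q$ be constant on each cube and zero elsewhere. Give $A_k$ the $p$-mass $2^{-k-1}$ for $k\ge0$ and the $q$-mass $k/N_k$ for $k\ge1$. Put the remaining $q$-mass on $A_0$.

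*Weights on $A_k$.* All agents have the same proposal, so `W1` and `W2` coincide. Let $\mathsf q$ be $q$ or $q*K_{h_N}$, and let $N\in\mathcal I_k$. For $x,y\in A_k$, we have $K_{h_N}(y-x)\ge\kappa(2\ell_k)^{-d}$. Also, $\bigcup_{j\ge k}A_j$ has $q$-mass at most $2k/N_k$. Hence there is $C$, depending only on $K$ and $d$, such that
$$C^{-1}\le\mathsf q(y)\,\ell_k^dN_k/k\le C\qquad(y\in A_k).\tag{9}$$

The probability that some agent has none of its first $N_k$ particles in $A_k$ is at most $Me^{-k}$. Thus a.s., for all large $k$, every agent has a particle there, with weight $2^{-k-1}N_k/k$. Then $f^N\ge2^{-k-2}k^{-1}\kappa(2\ell_k)^{-d}$ on $A_k$. By (9), each fused particle in $A_k$ has weight at least $\epsilon_kN$, where
$$\epsilon_k=2^{-k-3-d}\kappa/(Ck^2).$$

*Repeated large deviations.* Put $n_k=\lceil k/\epsilon_k\rceil$ and $\pi_N=\int_{A_k}\mathsf q$. The number of fused particles in $A_k$ is binomial with mean $N\pi_N$. By (9), this mean lies in a compact subset of $(0,\infty)$ that depends only on $k$, $K$, and $d$.

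By Poisson approximation, there is $b_k>0$, depending only on $k$, $K$, and $d$, with the following property. Once $N_k$ is large enough, this number equals $n_k$ with probability at least $2b_k$, and $\pi_N\le1/4$. We choose $N_k$ this large, and also so large that $b_k\#\mathcal I_k\ge1$.

Given $\mathcal L$ and given that exactly $n_k$ fused particles fall in $A_k$, the mean of $G^N(A_k^c)$ is at most $\|f^N\|_1/(1-\pi_N)$. By Lemma 2, this is at most $2$ for all large $k$, a.s. Markov's inequality now gives, a.s. for large $k$ and all $N\in\mathcal I_k$,
$$\mathbb P\big(G^N(A_k)\ge k,\ G^N(A_k^c)\le4\,\big|\,\mathcal L\big)\ge b_k .$$
These events are conditionally independent, and their conditional probabilities have infinite sum. By the second Borel–Cantelli lemma, they a.s. occur infinitely often. Any compact set misses $A_k$ for large $k$, so both conclusions follow. ⊠

*Proof of Theorem VI.5(a):* Since $\mathbb E\int\hat p_m=1$, we have $\mathbb E\|\hat p_m-p_m\|_1=2\mathbb E\int(p_m-\hat p_m)_+$. This tends to zero by Lemma 2 and bounded convergence.

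Fix $m$ and $j\in J_m^N$. Put $c=c_m$, $x=x_m^{(j)}$, and $H=\prod_{\ell\ne m}\hat p_\ell^{\,c_\ell}$. Let $\check f$ be $f^N$ with the $j$-th summand deleted from $\hat p_m$. That summand has expected $L^1$ norm $1/N$. Applying (5) to the measure $\mathbb P\otimes\lambda$ gives $\mathbb E\|\check f-g\|_1\to0$. Moreover,
$$0\le f^N(x)-\check f(x)\le\big(K(0)w_m(x)/\beta\big)^cH(x).$$
The particle $x$ is independent of $(\check f,H)$, and $\psi_m\ge r_mq_m$. Hence
$$r_m\,\mathbb E\Big[|\varphi(x)|\frac{|f^N(x)-g(x)|}{\psi_m(x)}\Big]\le\mathbb E\|\check f-g\|_1+\Big(\frac{K(0)}\beta\Big)^c\,\mathbb E\int|\varphi|\,w_m^cH .\tag{10}$$
The right side does not depend on $j$.

If $f^N$ is replaced by $g$ in the estimator, the $L^1$ law of large numbers gives the limit $\sum_mr_m\int\varphi gq_m/\psi_m=G(\varphi)$. It therefore suffices to show that the last term of (10) vanishes.

For integrable $v\ge0$, Hölder's inequality gives
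$$\mathbb E\int v^cH\le\|v\|_1^c.\tag{11}$$
This settles the case $w_m\in L^1$.

Suppose next that $\|w_m\|_*<\infty$, and take $T>\|w_m\|_*$. Then $\lambda\{w_m>T\}<1$, so $v=w_m1_{\{w_m>T\}}$ is integrable. We have $w_m^c\le T^c+v^c$ and $H\le\sum_{\ell\ne m}\hat p_\ell^{\,1-c}$. By (11), it remains to prove that
$$\beta^{-c}\,\mathbb E\int\hat p_\ell^{\,1-c}\to0 .\tag{12}$$

Fix $R$ and assume $h\le1$. Write $\hat p_\ell(y)=p'(y)+p''(y)$, where $p'(y)$ contains the summands with $\|x_\ell^{(n)}\|\le R$ and $\|y-x_\ell^{(n)}\|\le Rh$. The function $p'$ vanishes outside $[-2R,2R]^d$, so $\mathbb E\int(p')^{1-c}\le(4R)^{dc}$.

For $p''$, use subadditivity of $u\mapsto u^{1-c}$, the identity $\int K_h^{1-c}=h^{dc}\int K^{1-c}$, and Jensen's inequality. They give
$$\mathbb E\int(p'')^{1-c}\le\beta^c\Big[P_\ell\{\|x\|>R\}^{1-c}\int K^{1-c}+\int_{\|z\|>R}K^{1-c}\Big].$$
Let $N\to\infty$ and then $R\to\infty$ to obtain (12). ⊠

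Parts (b) and (c) use one construction. The partner's density is given fine holes, which the kernel smooths over but which remain in the denominator $\psi_1$.

**Lemma 3.** Assume B.5, and let $(h_N)$ be deterministic and admissible. Put $c=c_1$ and $\mu_k=2^{-k-1}$. Let $B_0,B_1,\dots$ be disjoint sets with $\lambda(B_k)\le1$ and $V_k=\int_{B_k}w_1\in(0,\infty)$, and set $u_k=w_11_{B_k}/V_k$. Suppose that there are increasing integers $N_k$ such that, with $\eta_k=h_{N_k}$ and $\beta_k=N_k\eta_k^d$,

(i) $\mu_k\beta_k\to\infty$;

(ii) $\mu_k^{1-c}(V_k/\beta_k)^c\to\infty$;

(iii) $\|u_k*K_{\eta_k}-u_k\|_1\to0$;

(iv) $N_k^{-1}\int u_k^2/q_1\to0$.

Then there is a density $p$ such that, with $p_m=q_m=p$ for $m\ge2$, we have $G(B_0)>0$ and (2) holds along $(N_k)$.

*Proof:* For $k\ge1$, choose $E_k\subset B_k$ so that it carries exactly half the $u_k$-mass of each cube of a dyadic partition. Put $\bar v_k=(2u_k1_{E_k})*K_{\eta_k}$. By (3), a sufficiently fine partition ensures that $\|\bar v_k-u_k*K_{\eta_k}\|_1\le1/k$. Define the probability density
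$$p=\mu_0u_0+\sum_{k\ge1}2\mu_ku_k1_{E_k}.$$
Both $p$ and $p_1$ are positive on $\{u_0>0\}$, so $G(B_0)>0$.

Let $N=N_k$. For $\ell\ge2$, let $\mu_k\hat v_\ell$ be the part of $\hat p_\ell$ formed by particles in $E_k$. These particles have unit weights. Thus $\hat v_\ell(y)$ has mean $\bar v_k(y)$ and variance at most $\bar v_k(y)\sup K/(\mu_k\beta_k)$. The Cauchy–Schwarz inequality and $\lambda(B_k)\le1$ give
$$\mathbb E\int_{B_k}|\hat v_\ell-u_k|\le\Big(\frac{\sup K}{\mu_k\beta_k}\Big)^{1/2}+\|\bar v_k-u_k\|_1\to0 .$$
Let $\Gamma_k$ be the set of $y\in B_k\setminus E_k$ at which $\hat v_\ell(y)\ge u_k(y)/2$ for all $\ell\ge2$. Then
$$\frac12\ge\int_{\Gamma_k}u_k\ge\frac12-2\sum_{\ell\ge2}\int_{B_k}|\hat v_\ell-u_k|,$$
so $\int_{\Gamma_k}u_k\to1/2$ in probability.

On $\Gamma_k$ we have $p=0$, and hence $\psi_1\le q_1$ for both weighting schemes. At each particle of agent 1 in $\Gamma_k$, retain only its own summand in $\hat p_1$. This gives
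$$G^N(1)\ge\Big(\frac{K(0)V_k}{\beta_k}\Big)^c\Big(\frac{\mu_k}2\Big)^{1-c}\cdot\frac1N\sum_{j\in J_1^N}\frac{u_k1_{\Gamma_k}}{q_1}(x_1^{(j)}).$$
Given the other agents, the last factor has mean $(\#J_1^N/N)\int_{\Gamma_k}u_k$ and variance at most $N^{-1}\int u_k^2/q_1$. By (iv), it tends to $r_1/2$ in probability. By (ii), $G^{N_k}(1)\to\infty$ in probability.

Finally, $w_m1_{B_0}\in L^1$ for all $m$. Applying (10) and (11) with $\varphi=1_{B_0}$ gives $G^N(B_0)\to G(B_0)$ in mean. This proves (2). ⊠

*Proof of Theorem VI.5(b) and (c):*

- *Part (b).* Set $\beta_k=4^k$, which gives (i). Choose the sets $B_k$ successively, with $\lambda(B_k)\le1$, $V_k>0$, and with $w_1$ and $1/q_1$ bounded on each. Removing finitely many such sets leaves $\|w_1\|_*$ infinite. By monotone convergence, $V_k$ can therefore be made as large as desired, and we arrange (ii).

  Now take increasing $N_k$ so large that $\eta_k=(\beta_k/N_k)^{1/d}$ and the quantities in (iii) and (iv) are at most $1/k$. Put $h_N=\eta_k$ for $N_k\le N<N_{k+1}$. Then $h_N\to0$, and $Nh_N^d\ge\beta_k$ on this range. Lemma 3 applies.

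- *Part (c).* Let the $B_k$ be disjoint unit cubes. Set $p_1=\mu_k$ on $B_k$ for $k\ge0$, and $q_1=k/N_k$ on $B_k$ for $k\ge1$. Require $\sum_kk/N_k\le1/2$, and spread the remaining mass of $q_1$ uniformly on $B_0$. Then
$$u_k=1_{B_k},\qquad\frac{V_k}{\beta_k}=\frac{\mu_k}{k\eta_k^d},\qquad\frac1{N_k}\int\frac{u_k^2}{q_1}=\frac1k .$$
Thus (iv) holds. By B.2, conditions (i)–(iii) hold if $N_k$ increases fast enough. Lemma 3 applies. ⊠

*Proof of Theorem VI.6:* Put $\bar P=\sum_mc_mP_m$ and $\bar P^N=\sum_mc_m\hat P_m^N$. On $[0,\infty)^M$, define
$$\Phi(z)=\frac{\prod_mz_m^{c_m}}{\sum_mc_mz_m}.$$
This function takes values in $[0,1]$ and is continuous except at the origin. With $\rho=\Phi(p_1,\dots,p_M)$, we have $G(\varphi)=\bar P(\rho\varphi)$ and $G^N(\varphi)=\bar P^N(\rho^N\varphi)$. By Lemma 1, it suffices to prove that
$$\bar P^N(|\rho^N-\rho|)\to0\quad\text{a.s.}\tag{13}$$

Fix $\epsilon>0$, and choose a uniformly continuous $\tilde\rho:\mathbb R^d\to[0,1]$ with $\bar P(|\rho-\tilde\rho|)\le\epsilon$. Lemma 1 gives $\limsup\bar P^N(|\rho-\tilde\rho|)\le\epsilon$ a.s.

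Take $t_N,j_N$ from (4). Let $A_N(y)$ be the cube of $\mathcal C_{j_N}$ that contains $y$, and put $\sigma_N(y)=\sup_{x\in A_N(y)}|\rho^N(x)-\tilde\rho(x)|$. The function $\sigma_N$ is constant on cubes and at most one. Therefore
$$\bar P^N(|\rho^N-\tilde\rho|)\le\bar P(\sigma_N)+\sum_mc_mD_m^N(j_N).\tag{14}$$
The sum tends to zero a.s. by Lemma 1.

Let $O^t(z)=\sup_{\|v\|<t}|K(z+v)-K(z)|$. By B.4 and dominated convergence, $\|O^t\|_1\to0$ as $t\to0$. For $x\in A_N(y)$,
$$\sum_m|\hat p_m(x)-p_m(y)|\le e_N(y):=\sum_m\Big[|\hat p_m(y)-p_m(y)|+\big(\hat P_m^N*(O^{t_N})_{h_N}\big)(y)\Big].$$
By Lemma 2, a.s.,
$$\|e_N\|_1=\sum_m\Big[\|\hat p_m-p_m\|_1+s_m^N\|O^{t_N}\|_1\Big]\to0 .$$

Fix an outcome for which this holds and $2^{-j_N}\to0$. Every subsequence has a further subsequence along which $e_N\to0$ a.e. For $\bar P$-almost every $y$, the vector $(p_m(y))_m$ is nonzero, so $\Phi$ is continuous there. Along the further subsequence, it follows that $\sigma_N(y)\to|\rho(y)-\tilde\rho(y)|$ for $\bar P$-almost every $y$.

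Bounded convergence now gives $\bar P(\sigma_N)\to\bar P(|\rho-\tilde\rho|)\le\epsilon$ along the whole sequence. By (14), the upper limit in (13) is at most $2\epsilon$. Letting $\epsilon\to0$ along a sequence proves (13).

For the final assertion, let $\varphi$ be $\bar P$-integrable, and put $\varphi_T=|\varphi|1_{\{|\varphi|>T\}}$. Since $\rho^N,\rho\le1$, the strong law for Harris chains gives
$$\limsup_NG^N(\varphi_T)\le\bar P(\varphi_T)\ \text{ a.s.},\qquad G(\varphi_T)\le\bar P(\varphi_T).$$
Apply the bounded case to $\varphi1_{\{|\varphi|\le T\}}$, and let $T\to\infty$ through the integers. ⊠
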